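\documentclass[11pt,twocolumn]{article}
\usepackage[a4paper,margin=2.2cm]{geometry}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}
\setlist{leftmargin=*, itemsep=0pt}
\newtheorem{theorem}{Theorem}

\title{Pick It Out of a Line-Up: A Short Proof of the\\
Targeting Bound for Multi-Bit LLM Watermarks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A multi-bit watermark names the account behind a generated text.
Batorski, Spurek, and Swoboda proved that, under symmetry assumptions,
colluding accounts can make the decoder name a chosen target with
probability at most $1/N$.  Here $N$ counts the images of the target under
the symmetries that fix the colluders' messages, and for binary watermarks
it is a product of binomial coefficients.  We give a short proof by
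reduction to blind guessing.  After the attack has ended, draw one of the
$N$ messages at random.  A single change of variables shows that the attack
hits its own target exactly as often as it hits this independent draw.  The
proof needs no posterior distribution of the key, no induction on
transcript laws, and no group law.  It yields the full theorem:
conditionally on the transcript, for adaptive attacks, and for decoders that
randomize or abstain.
\end{abstract}

\section{Introduction}

The provider of a language model can write an account identifier into each
generated text and later read it back with a secret key
\citep{fernandez2023,yoo2024}.  \citet{batorski2026} showed that a few
colluding accounts can rewrite a text so that it carries someone else's
identifier, an attack they named \emph{targeted displacement}.  Their
\emph{targeting bound} limits every such attack.  If renaming the hidden
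parts of the watermark can turn the target $m'$ into $N$ different messages
while fixing the colluders' own, then the success probability is at most
$1/N$.

Their proof follows what the attacker learns.  It tracks the law of the
transcript query by query, constructs the posterior of the key, and shows
that this posterior stays symmetric.

We move the uncertainty from the key to the target.  Put the $N$ messages in
a \emph{line-up}, let the attack finish, and only then pick a member $X$ at
random.  The decoded message equals $X$ with probability at most $1/N$,
whatever the attacker has learned.  It remains to see that hitting $m'$ is
as likely as hitting $X$, and this takes one relabeling of the key.

This note contains two arguments, neither of which uses an outside result.
\begin{itemize}
\item We prove the general bound by this reduction, in two short steps
(Appendix~\ref{app:general}).
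\item We obtain the binomial formula by treating messages as sets of
positions (Appendix~\ref{app:count}).  This is a shortened form of the
original count.
\end{itemize}

\section{Related Work}

\paragraph{Multi-bit watermarks and collusion.}
Green-list watermarking is due to \citet{kirchenbauer2023}, and the binary
scheme below is the two-color case of MPAC \citep{yoo2024}.
\citet{cohen2024} build collusion-resistant watermarks from fingerprinting
codes.  The closest work is \citet{batorski2026}.  The model, the
assumptions, the twin classes, and both bounds in this note are theirs (their
Theorem~1 and Appendices~K and~L), as is the observation that a relabeling
which fixes the colluders' messages preserves their green lists.  We know of
no other proof of the targeting bound.

\paragraph{Randomizing by a symmetry.}
Our tools are classical.  \citet{boneh1998} protect innocent users by a
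secret permutation of the columns of a fingerprinting code.
\citet[Proposition~2.1]{moulin2008} averages over a secret permutation of
user indices applied to a decoder's output.  The validity of a permutation
test can be proved either by conditioning on an orbit or, following
\citet{hoeffding1952}, by averaging over transformations without
conditioning.  \citet{hemerik2018} give both proofs and also randomize over
finite sets of transformations that are not groups.  Our argument is of the
second kind.  Running two experiments on the same coins is standard in
cryptography \citep{shoup2004}.  What we add is the use of these devices to
turn the targeting bound into a guessing game.

\section{Method}

We recall the setting of \citet{batorski2026}, state the bounds, and
describe the reduction.

\paragraph{Distortion watermarking.}
A key $k$ and a message $m$ assign to each context $c$ a \emph{green list}
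$G_k^m(c)$, a subset of a finite vocabulary $\mathcal V$.  An account with
message $m$ has the next-token distribution
\begin{equation}
 \Phi\bigl(p(\cdot\mid c),\,G_k^m(c)\bigr),
 \label{eq:gen}
\end{equation}
where neither the base model $p$ nor the rule $\Phi$ depends on the key.  On
a text $z$, the decoder $D_k$ returns one message or abstains.  It may use
fresh randomness, and we write $d_k(z,b):=\Pr[D_k(z)=b]$.  The provider's
key $K$ is random.  The attacker holds $n\geq1$ accounts with fixed messages
$m^{(1)},\ldots,m^{(n)}$ and has a fixed target $m'$.  All maps are assumed
measurable.

\paragraph{Relabelings.}
A \emph{relabeling} $g$ is a bijection $k\mapsto gk$ of keys, with
measurable inverse, together with a bijection $m\mapsto gm$ of messages,
such that
\begin{equation}
 G_{gk}^{gm}(c)=G_k^m(c)\quad\text{for all }k,m,c.
 \label{eq:relabel}
\end{equation}
Fix a finite family $\mathcal G$ of relabelings that contains the identity,
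and put
\begin{align*}
 H&:=\{g\in\mathcal G: gm^{(i)}=m^{(i)}\text{ for all }i\},\\
 \mathcal B&:=\{gm':g\in H\},\qquad N:=|\mathcal B|.
\end{align*}
We call $\mathcal B$ the \emph{line-up}.  \citet{batorski2026} take
$\mathcal G$ to be a group, in which case $H$ is their stabilizer and
$\mathcal B$ is their orbit.

\paragraph{Symmetry assumptions.}
We use their three hypotheses.
\begin{enumerate}[label=\textnormal{(A\arabic*)}]
\item \textbf{Key.}  $\Pr[K\in gS]=\Pr[K\in S]$ for every $g\in H$ and
measurable set $S$.  In other words, $g^{-1}K$ has the law of $K$.
\item \textbf{Attack.}  The attack has a private seed $R$ independent of
$K$.  It queries its accounts adaptively and receives either the
distributions \eqref{eq:gen} or text sampled from them with fresh
randomness.  It has no other access to the key.  Almost surely it stops with
a finite transcript $O$ and outputs a finite text $Z=A(O,R)$.
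\item \textbf{Decoder.}  $d_{gk}(z,gb)=d_k(z,b)$ for every $g\in H$, key
$k$, text $z$, and message $b$.
\end{enumerate}

\paragraph{The binary watermark.}
Here messages lie in $\{0,1\}^L$.  A key gives each context $c$ a position
$J_k(c)\in[L]$ and a coloring $C_k(c,\cdot)\colon\mathcal V\to\{0,1\}$, and
\[
 G_k^m(c)=\{v: C_k(c,v)=m_{J_k(c)}\}.
\]
The family $\mathcal G$ consists of all pairs $g=(\sigma,f)$ of a
permutation $\sigma$ of $[L]$ and flips $f\in\{0,1\}^L$.  With $\oplus$ for
addition modulo~2, they act by
\begin{equation}
 \begin{aligned}
 (gm)_{\sigma(j)}&=m_j\oplus f_j,\\
 J_{gk}(c)&=\sigma(J_k(c)),\\
 C_{gk}(c,v)&=C_k(c,v)\oplus f_{J_k(c)}.
 \end{aligned}
 \label{eq:action}
\end{equation}
These maps are inverted by undoing $\sigma$ and then the flips.  They
satisfy \eqref{eq:relabel}, because the same bit $f_{J_k(c)}$ is added to
both sides of the equation that defines the green list.

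Describe a message by the set of positions at which it departs from the
first account,
\[
 \Delta(m):=\{j\in[L]: m_j\neq m^{(1)}_j\}.
\]
Two positions are \emph{twins} if each set $\Delta(m^{(i)})$ contains both
or neither.  Let $\mathcal T$ be the partition of $[L]$ into twin classes,
and let $a_T:=|\Delta(m')\cap T|$ for $T\in\mathcal T$.

\subsection{Bounds}

\begin{theorem}[Targeting bound]
\label{thm:binary}
For the binary watermark, \textnormal{(A1)--(A3)} imply that almost surely
\[
 \Pr[D_K(Z)=m'\mid O]\leq\prod_{T\in\mathcal T}\binom{|T|}{a_T}^{-1}.
\]
\end{theorem}

\begin{theorem}[General ambiguity bound]
\label{thm:general}
For any watermark and family $\mathcal G$ as above,
\textnormal{(A1)--(A3)} imply that almost surely
\[
 \Pr[D_K(Z)=m'\mid O]\leq 1/N.
\]
\end{theorem}

Appendix~\ref{app:general} proves Theorem~\ref{thm:general}, and
Appendix~\ref{app:count} deduces Theorem~\ref{thm:binary} by computing $N$.

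\subsection{Reduction}

\paragraph{From targeting to guessing.}
Let $X$ be uniform on the line-up and independent of the whole experiment.
We prove the identity
\begin{equation}
 \begin{aligned}
 &\Pr[D_K(Z)=m'\mid O]\\
 &\qquad=\Pr[D_K(Z)=X\mid O].
 \end{aligned}
 \label{eq:guess}
\end{equation}
Its right side is at most $1/N$ by independence.

\paragraph{Example.}
Take accounts $0000$ and $1100$, target $1010$, and a deterministic decoder.
The twin classes are $\{1,2\}$ and $\{3,4\}$, and the line-up is
$\{1010,1001,0110,0101\}$.  Suppose that we draw $X=0110$.  Let $K'$ be $K$
with positions $1$ and $2$ exchanged.  Both accounts have the same green
lists under the two keys, so the provider could claim to have used $K'$ all
along.  The attacker's text reads $1010$ under $K'$ exactly when it reads
$X$ under $K$.

\paragraph{What the reduction removes.}
Four parts of the original argument are no longer needed.  Step numbers refer
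to Appendices~K and~L of \citet{batorski2026}.
\begin{itemize}
\item \emph{Transcript laws} (K, Steps~2--3).  Both keys share one run of
the attack, so we compare no response kernels and do not split by stopping
time.
\item \emph{The posterior} (K, Step~4).  We construct no regular conditional
distribution of the key and prove no invariance for it.  The key space can
be any measurable space.
\item \emph{Equal posterior probabilities} (K, Steps~6--8).  The
independence of $X$ replaces comparing all $N$ outputs at a fixed view and
then averaging out the seed.
\item \emph{The group law} (Step~1 of both K and~L).  We choose one
relabeling for each member of the line-up, and closure under products plays
no role.
\end{itemize}

\section{Conclusion}

Under the symmetry assumptions, framing a chosen user is exactly as hard as
naming a member of the line-up who is drawn after the text is written.  The
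targeting bound is the chance of such a guess.

\section*{Limitations}
We simplify the proof of a known bound and do not improve its value.  As in
the original, (A1) describes an ideal key and need not hold exactly for a
pseudorandom implementation.  The lower-bound certificates and experiments
of \citet{batorski2026} are separate results that we do not treat.

\section*{Ethics Statement}
This note concerns a limit on attacks.  It introduces no new attack and uses
no data.

\begin{thebibliography}{10}
\small

\bibitem[Batorski et~al.(2026)]{batorski2026}
Pawe\l{} Batorski, Przemys\l{}aw Spurek, and Paul Swoboda. 2026.
Pin it on anyone: Certified targeted displacement of multi-bit LLM
watermarks without the key. arXiv:2610.18359.

\bibitem[Boneh and Shaw(1998)]{boneh1998}
Dan Boneh and James Shaw. 1998.
Collusion-secure fingerprinting for digital data.
\emph{IEEE Transactions on Information Theory}, 44(5):1897--1905.

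\bibitem[Cohen et~al.(2024)]{cohen2024}
Aloni Cohen, Alexander Hoover, and Gabe Schoenbach. 2024.
Watermarking language models for many adaptive users. arXiv:2405.11109.

\bibitem[Fernandez et~al.(2023)]{fernandez2023}
Pierre Fernandez, Antoine Chaffin, Karim Tit, Vivien Chappelier, and Teddy
Furon. 2023.
Three bricks to consolidate watermarks for large language models.
arXiv:2308.00113.

\bibitem[Hemerik and Goeman(2018)]{hemerik2018}
Jesse Hemerik and Jelle Goeman. 2018.
Exact testing with random permutations. \emph{TEST}, 27:811--825.
arXiv:1411.7565.

\bibitem[Hoeffding(1952)]{hoeffding1952}
Wassily Hoeffding. 1952.
The large-sample power of tests based on permutations of observations.
\emph{Annals of Mathematical Statistics}, 23:169--192.

\bibitem[Kirchenbauer et~al.(2023)]{kirchenbauer2023}
John Kirchenbauer, Jonas Geiping, Yuxin Wen, Jonathan Katz, Ian Miers, and
Tom Goldstein. 2023.
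A watermark for large language models. In \emph{Proceedings of ICML}.

\bibitem[Moulin(2008)]{moulin2008}
Pierre Moulin. 2008.
Universal fingerprinting: Capacity and random-coding exponents.
arXiv:0801.3837.

\bibitem[Shoup(2004)]{shoup2004}
Victor Shoup. 2004.
Sequences of games: A tool for taming complexity in security proofs.
Cryptology ePrint Archive, Report 2004/332.

\bibitem[Yoo et~al.(2024)]{yoo2024}
KiYoon Yoo, Wonhyuk Ahn, and Nojun Kwak. 2024.
Advancing beyond identification: Multi-bit watermark for large language
models. In \emph{Proceedings of NAACL}.

\end{thebibliography}

\appendix

\section{The line-up and the general bound}
\label{app:general}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
For each $b\in\mathcal B$ choose $g_b\in H$ with $g_bm'=b$.  Draw $X$
uniformly from $\mathcal B$, independently of everything else, and put
\[
 K':=g_X^{-1}K.
\]

\smallskip\noindent
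\textbf{Step 1: one run serves both keys.}
Let $\omega$ consist of the seed $R$ and independent uniform numbers
$\xi_1,\xi_2,\ldots\in(0,1)$, with $\omega$ independent of $K$.  Produce the
$t$-th sampled token of the interaction from $\xi_t$ by inverting the
distribution function of \eqref{eq:gen}.  This realizes the experiment of
(A2) as a deterministic procedure, queries and stopping included, that reads
the key only through the table
$\Gamma(k):=\bigl(G_k^{m^{(i)}}(c)\bigr)_{i,c}$.  So for a fixed function
$F$,
\[
 (O,Z)=F(\Gamma(K),\omega)=F(\Gamma(K'),\omega).
\]
The second equality holds by \eqref{eq:relabel}, since $K=g_XK'$ and $g_X$
fixes every $m^{(i)}$.  By (A1), applied for each value of $X$, the pair
$(K',\omega)$ has the law of $(K,\omega)$.  Hence $(K',O,Z)$ has the law of
$(K,O,Z)$.

\smallskip\noindent
\textbf{Step 2: success under $K'$ is a guess of $X$.}
Almost surely,
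\begin{align*}
 &\Pr[D_K(Z)=m'\mid O]\\
 &\quad=\mathbb E[d_K(Z,m')\mid O]\\
 &\quad=\mathbb E[d_{K'}(Z,m')\mid O]\\
 &\quad=\mathbb E[d_K(Z,X)\mid O]\\
 &\quad=\Pr[D_K(Z)=X\mid O]\;\leq\;1/N.
\end{align*}
The first and fourth equalities hold because the decoder's randomness is
fresh.  The second holds because, by Step~1, the two integrands have the
same integral over every event $\{O\in E\}$.  The third is (A3) with
$g_XK'=K$ and $g_Xm'=X$.  The inequality holds because $X$ is uniform on $N$
messages and independent of $(O,D_K(Z))$.
\end{proof}

\section{Counting the binary line-up}
\label{app:count}

\begin{proof}[Proof of Theorem~\ref{thm:binary}]
By \eqref{eq:action}, for each permutation $\sigma$ exactly one pair
$g=(\sigma,f)$ fixes $m^{(1)}$, namely the one with
$f_j=m^{(1)}_j\oplus m^{(1)}_{\sigma(j)}$.  For this $g$ and every $m$,
\[
 (gm)_{\sigma(j)}\oplus m^{(1)}_{\sigma(j)}=m_j\oplus m^{(1)}_j,
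\]
that is, $\Delta(gm)=\sigma(\Delta(m))$.  Now $\Delta$ is a bijection from
messages to subsets of $[L]$.  So $g\in H$ exactly when $\sigma$ preserves
every $\Delta(m^{(i)})$, which means that $\sigma$ permutes each twin class
within itself.  The images of $\Delta(m')$ under these permutations are
exactly the sets with $a_T$ elements in each class $T$.  Therefore
\[
 N=\prod_{T\in\mathcal T}\binom{|T|}{a_T},
\]
and Theorem~\ref{thm:general} gives the claim.
\end{proof}

\section{Ties, source texts, and acceptance}
\label{app:extras}

The proofs above are complete.  For reference, we check that the
supplementary claims of \citet[Appendix~K]{batorski2026} on these three
topics also carry over, by essentially their reasoning.

\paragraph{Ties.}
Suppose that the decoder scores each of finitely many candidates $b$ by one
fixed function of the text and the lists $G_k^b(\cdot)$.  By
\eqref{eq:relabel}, the score of $gb$ under $gk$ is the score of $b$ under
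$k$, so $g$ maps the best candidates under $k$ onto those under $gk$.  Thus
(A3) holds if the decoder picks uniformly among them, or if it abstains on a
tie.  For any other tie rule, the abstaining version bounds the probability
of success without a tie.

\paragraph{Source texts.}
A source written by a controlled account is one more response in $O$.  A
source independent of the key can be included in $R$ and copied into $O$.
Suppose that the attacker also sees texts generated under unknown messages
$U=(U_1,\ldots,U_s)$, where $(K,U)$ is independent of $\omega$ and its law
is invariant under $(k,u)\mapsto(gk,gu_1,\ldots,gu_s)$ for $g\in H$.  Treat
$(K,U)$ as the key and append the lists $G_k^{u_j}(c)$ to $\Gamma$.  By
\eqref{eq:relabel} the enlarged table is still invariant, so the proof in
Appendix~\ref{app:general} applies unchanged.

\paragraph{Acceptance and content.}
Requiring in addition that $Z$ pass a detection test, or keep the meaning of
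a source, only shrinks the success event.  The same bound therefore holds
for the joint event.

\end{document}
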